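# Cluster Estimates: The Price of Not Knowing the Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a clustered regression, pooled least squares suits weak within-cluster dependence, and the simple average of the cluster estimates suits strong dependence. We determine how well a single estimator can do when the dependence is unknown. The largest eigenvalue of the error covariance matrix of a cluster of size $N$ is at most $h(N)$, where $h$ is nondecreasing and $h(N)/N$ is nonincreasing. Both the shape and the scale of $h$ are unknown. The price of not knowing $h$ is the smallest worst-case ratio, over all estimators, of mean squared error to the minimax risk for known $h$.

For fixed regressors with the same second-moment matrix in all $G$ clusters, the price lies between $\Lambda/(2e)$ and $\Lambda-1$. Here $1/\Lambda$ is the average of $N_g/(N_g+\bar N)$, and $\bar N$ is the mean of the cluster sizes $N_g$. Both bounds hold for all cluster sizes and are asymptotically attained, and fixed weights achieve the upper bound. Under the analogous bound on a higher moment, we determine the price up to powers of $\log G$ and show that it can still be a power of $G$. We also find its exact order when the scale is known, at most half of the clusters have a common large size, and the others have bounded size.

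**Key Words:** Cluster dependence, unequal cluster sizes, adaptive estimation, minimax lower bound.

**JEL Classification:** C13, C21

## 1 Introduction

Cluster sizes in economic data often differ by orders of magnitude, so the weight given to each cluster matters. Pooled ordinary least squares (POLS) weights a cluster roughly in proportion to its size, and its large-sample theory restricts the share of the largest cluster (Hansen and Lee, 2019; Djogbenou, MacKinnon and Nielsen, 2019). Dey, Basak and Das (2026a), henceforth DBD, instead fit the regression in every cluster and average the estimates with equal weights. They call the dependence weak, semi-strong or strong according to the growth of the largest eigenvalue of the within-cluster covariance matrix. They prove that their cluster average is consistent in all three cases, and they give two settings in which it is more efficient than POLS.

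Neither estimator is efficient throughout. Suppose that the eigenvalue is at most $h(N)$ in a cluster of size $N$. If $h$ were known, cluster $g$ should receive a weight proportional to $N_g/h(N_g)$. This gives POLS when $h$ is constant and the cluster average when $h$ is linear. One may hope to learn $h$ from the data and do as well as if it were known.

The literature on combining estimates goes back to Cochran (1954) and earlier. For the one-way random effects model, Searle and Pukelsheim (1986) compare weighting schemes, and Birkes, Seely and Azzam (1981) find the linear unbiased estimator with the largest minimum efficiency. The latter is the closest earlier work, but it does not cover estimated weights or general $h$. Guerre and Wang (2026) construct estimated weights that are asymptotically optimal both with and without random effects. They assume eight moments and group sizes of a common order. Work on a common mean with unknown variances allows great heterogeneity, but assumes normal or symmetric errors (Devroye et al., 2023; Compton and Valiant, 2024; Han, Shetty and Shkrob, 2026). We know of no result that bounds the efficiency of every estimator when the cluster sizes are arbitrary and the errors obey only moment conditions. The following examples show why this case matters.

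*Example 1*: DBD report industrial data for Tripura with 50 clusters. One has 323 units, and the others have 6 on average.

*Example 2*: Dey, Basak and Das (2026b) study 692 Indian districts containing between 5 and 2,057 sampled households. Their exploratory test classifies the dependence as strong for two regressors and as semi-strong for two others.

In this paper we find the price of not knowing $h$. The regressors are fixed. Apart from the first result, we also assume that their second-moment matrices are comparable across clusters.

First, suppose that only second moments are bounded and that their scale is unknown. Then every estimator is matched, up to the factor $e=2.718\ldots$, by a single linear unbiased estimator under both weak and strong dependence. The constant $e$ is sharp. No unbiasedness is required of the competing estimator, in contrast to the modern Gauss–Markov theorem of Hansen (2022); see also Pötscher and Preinerstorfer (2024).

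Second, in the same setting, the price is determined up to constants by one index of the cluster sizes. The weights $N_g/(N_g+\bar N)$ attain this order for all $h$ at once. Feasible GLS, pretests and robust estimators can improve on their worst case only by a constant factor.

Third, higher moments make it possible to learn about $h$, but only in part. We give a formula for the price that is correct up to powers of $\log G$. For power-law cluster sizes it has three regimes.

Fourth, we take the scale as known and consider $m\le G/2$ equally large clusters among clusters of bounded size. With four moments and $\bar N\to\infty$, the price stays bounded if and only if $m$ is at least of order $G^{2/3}$.

Several ideas in the proofs are borrowed. Rare shocks that move a mean without appearing in the sample are familiar from Bahadur and Savage (1956) and Catoni (2012). The Hahn–Banach argument is that of Smolyak's lemma in optimal recovery (Micchelli and Rivlin, 1977; see also Donoho, 1994). Comparing classes in pairs, and the resulting logarithmic penalty, come from Lepski (1990), Brown and Low (1996) and Cai and Low (2005). Armstrong, Kline and Sun (2025) use a risk ratio like ours for adaptation to bias. We also use the exponential method for self-normalized sums (de la Peña, Lai and Shao, 2009) and the median of means (Nemirovsky and Yudin, 1983).

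Section 2 sets up the model and treats second moments, and Section 3 treats higher moments. Section 4 evaluates the formulas, and Section 5 concludes. The Appendix contains the proofs.

## 2 Model with Unknown Dependence

Consider the model
$$Y_g=X_g\beta+\epsilon_g,\qquad g=1,\dots,G,\tag{1}$$
where $G\ge2$, each $X_g$ is a fixed $N_g\times k$ matrix, and the stacked matrix $X$ has rank $k$. We label the clusters so that $N_1\ge\dots\ge N_G$, and write $n=\sum_gN_g$ and $\bar N=n/G$. The target is $c'\beta$ for a given $c\ne0$. An estimator is any measurable function of the data. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm, and we put $\nu_q=\|N(0,1)\|_q$.

**Definition 2.1.** The set $\mathcal H$ consists of the positive functions $h$ on the positive integers such that $h(N)$ is nondecreasing and $h(N)/N$ is nonincreasing. The subset $\mathcal H^\circ$ consists of those with $h(1)=1$.

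Constant $h$ corresponds to weak dependence, $h(N)\propto N$ to strong dependence, and intermediate growth to semi-strong dependence. The scale is unknown in $\mathcal H$. It is known in $\mathcal H^\circ$, where $1\le h(N)\le N$.

**Assumption 1.** For a given $q\in[2,\infty)$ and some $h\in\mathcal H$, the vectors $\epsilon_1,\dots,\epsilon_G$ are independent, have mean zero, and satisfy
$$\|a'\epsilon_g\|_q\le\sqrt{h(N_g)}\,\|a\|\qquad\text{for all }a\in\mathbb R^{N_g}.$$
We denote the set of such error distributions by $\mathcal F_q(h)$.

For $q=2$, the inequality says that $\lambda_{\max}(\Omega_g)\le h(N_g)$, where $\Omega_g=\operatorname{Var}(\epsilon_g)$. For $q=4$, it gives bounds of the kind in Assumption 6 of DBD. Our classes are defined by upper bounds, whereas DBD specify exact orders for the eigenvalue. The errors may be skewed, and their distribution may vary across clusters.

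Define
$$R_q(T,h)=\sup_{\beta}\ \sup_{\mathcal F_q(h)}\mathbb E(T-c'\beta)^2,\qquad V(h)=c'\Big(\sum_{g=1}^G\frac{X_g'X_g}{h(N_g)}\Big)^{-1}c.$$
Weighted least squares with weights $1/h(N_g)$ has risk at most $V(h)$. Under normal errors with a known nonsingular covariance matrix, GLS is minimax for squared error (Lehmann and Casella, 1998, Chapter 5). Applying this with $\Omega_g=\nu_q^{-2}h(N_g)I$ gives
$$\nu_q^{-2}V(h)\le\inf_TR_q(T,h)\le V(h).\tag{2}$$
Thus $V(h)$ is the minimax risk for known $h$ when $q=2$, and has the same order when $q>2$.

**Definition 2.2.** The *price of unknown dependence* is
$$A_q=\inf_T\ \sup_{h\in\mathcal H}\frac{R_q(T,h)}{V(h)}.$$
The price with known scale, $A_q^\circ\le A_q$, is defined with $\mathcal H^\circ$ in place of $\mathcal H$.

**Assumption 2.** There are a positive definite matrix $Q$ and a number $\kappa\ge1$ such that $Q\le X_g'X_g/N_g\le\kappa Q$ for every $g$.

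The intercept-only model has $\kappa=1$. Under Assumption 2, the cluster estimates $\hat\beta_g=(X_g'X_g)^{-1}X_g'Y_g$ exist.

### 2.1 Estimated Weights and Fixed Weights

For $q=2$, the inefficiency of $T$ under dependence of shape $h$ and unknown scale is
$$\rho(T,h)=\sup_{\sigma>0}\frac{R_2(T,\sigma h)}{V(\sigma h)}.$$
The first theorem does not need Assumption 2.

**Theorem 2.1.** *Let $h_0,h_1\in\mathcal H$. For every estimator $T$ there is a fixed vector $w$ with $w'X=c'$ such that*
$$\rho(w'Y,h_0)\le e\,\rho(T,h_0)\qquad\text{and}\qquad\rho(w'Y,h_1)\le e\,\rho(T,h_1).$$

Take $h_0(N)=1$ and $h_1(N)=N$. Whatever compromise between weak and strong dependence a data-driven procedure achieves, fixed weights achieve it up to the factor $e$.

**Remark 1.** The theorem fails for three functions, with any constant. In the intercept-only model, take $r^{2-j}$ clusters of size $r^{2j}$ for $j=0,1,2$. For $h(N)=1$, $N$ and $\min(N,r^2)$, the variance bounds of the three group means are proportional to $(1,r^{-1},r^{-2})$, $(1,r,r^2)$ and $(1,r,1)$. The median of the group means has risk at most the sum of the two smallest bounds. A linear unbiased estimator puts total weight at least $1/3$ on some group, so its risk is at least $r/18$ times larger for one of the three functions.

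### 2.2 The Proposed Estimator

Despite Remark 1, one set of fixed weights is nearly optimal for the whole family $\mathcal H$. Define
$$\Lambda=\Big(\frac1G\sum_{g=1}^G\frac{N_g}{N_g+\bar N}\Big)^{-1},\qquad \hat\beta_W=\frac{\Lambda}{G}\sum_{g=1}^G\frac{N_g}{N_g+\bar N}\,\hat\beta_g.\tag{3}$$
These are the random effects weights for an intraclass correlation of $1/(1+\bar N)$.

The index $\Lambda$ lies in $[2,G+1]$ and equals $2$ for balanced clusters. To interpret it, add the fraction of clusters that are larger than average to the fraction of observations in the remaining clusters. This sum lies between $1/\Lambda$ and $2/\Lambda$. Hence $\Lambda$ is large exactly when a small fraction of the clusters holds almost all observations.

**Theorem 2.2.** *Under Assumption 1 with $q=2$ and Assumption 2, for any cluster sizes,*
$$\frac{\Lambda}{2e\kappa}\le A_2\le\sup_{h\in\mathcal H}\rho(c'\hat\beta_W,h)\le\kappa(\Lambda-1).$$
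*If $N_G^2\ge\bar N$, then also $A_2^\circ\ge\Lambda/(4e\kappa)$.*

**Corollary 2.1.** *Let $q=2$ and $\kappa=1$. The worst-case inefficiencies over $\mathcal H$ of the cluster average and of POLS are, respectively,*
$$\frac1G\sum_{g=1}^G\frac{\bar N}{N_g}\qquad\text{and}\qquad\frac1G\sum_{g=1}^G\frac{N_g^2}{\bar N^2}.$$
*Each is at least $\Lambda-1$.*

The next theorem shows that neither constant in the bounds on $A_2$ can be improved.

**Theorem 2.3.** *Consider the intercept-only model with $q=2$.*

*(i) If $G$ and $N_2,\dots,N_G$ are fixed and $N_1\to\infty$, then $A_2\to G$ and $\Lambda-1\to G$.*

*(ii) Let there be $m$ clusters of size $r^2N_0$ and $rm$ clusters of size $N_0$, for positive integers $m,r,N_0$. Then $A_2/\Lambda\to1/(2e)$ as $\min(m,r)\to\infty$. Every linear unbiased estimator has inefficiency at least $\Lambda/2$ under weak or under strong dependence. Hence the factor $e$ in Theorem 2.1 is sharp.*

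**Remark 2.** Our criterion is relative efficiency, which can conflict with consistency. If $N_1/G^2\to\infty$ and the other sizes are bounded, the weight of the first cluster in (3) tends to one. Then $\hat\beta_W$ can be inconsistent under strong dependence. The cluster average remains consistent, but under weak dependence it loses a factor of order $N_1/G$, which is much larger than $\Lambda$.

**Remark 3.** The lower bounds do not depend on singular or discrete errors. In the intercept-only model, the proofs use a common shock $\epsilon_{gi}=\xi_g$. Adding independent $N(0,1)$ noise to each observation cannot make estimation easier, by Jensen's inequality after averaging the estimator over the noise. So every lower bound on $A_q^\circ$ in this paper also holds for the resulting error-components distributions. These have smooth densities, uniformly bounded $q$-th moments, and $I\le\Omega_g\le2h(N_g)I$.

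## 3 Model with Higher Moments

For $q\ge2$, put
$$\alpha=2-\frac2q\in[1,2),\qquad\ell=1+\log G.$$
The exponent $\alpha$ has a simple source. A shock that hits each of $m$ clusters with probability of order $1/m$ is often absent from the sample. With a bounded $q$-th moment, its size can be of order $m^{1/q}$. Its absence then displaces all $m$ cluster estimates by order $m^{-\alpha/2}$ without increasing their dispersion. For $q=2$, this is as large as the standard error of their mean. For $q>2$, it is smaller, and the dispersion becomes informative.

### 3.1 Arbitrary Cluster Sizes

For $i,j,m\in\{1,\dots,G\}$, define
$$\tau_i(m)=\frac1i\min\Big\{1,\frac{N_m}{N_i}\Big\},\qquad\psi_{ij}(m)=\min\Big\{m\,[\tau_i(m)\vee\tau_j(m)],\ m^\alpha[\tau_i(m)\wedge\tau_j(m)]\Big\},$$
and
$$K_q=\max_{i,j}\ \min_m\ \frac1{\psi_{ij}(m)}.\tag{4}$$
The index $K_q$ depends only on $q$ and the cluster sizes. The vector $\tau_i$ is proportional to the precisions of the cluster estimates when $h(N)=\max(N,N_i)$.

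We use the following estimator. Let $Z_g=c'\hat\beta_g$, and set
$$\bar Z_m=\frac1m\sum_{g\le m}Z_g,\quad S_m^2=\frac1m\sum_{g\le m}(Z_g-\bar Z_m)^2,\quad r_m=8S_m\sqrt{\ell/m},\quad d_m(\mu)=(|\bar Z_m-\mu|-r_m)_+.$$
Thus $d_m(\mu)$ is the distance from $\mu$ to a $t$-type interval based on the $m$ largest clusters. With $\mathcal M=\{1,2,4,\dots\}\cap[1,G]$, put
$$D_i(\mu)=\max_{m\in\mathcal M}\tau_i(m)\{mr_m^2+m^\alpha d_m(\mu)^2\}.$$
Let $\hat\mu$ be the smallest minimizer of $\min_iD_i(\mu)$. It exists because this function is continuous and tends to infinity with $|\mu|$.

**Theorem 3.1.** *Under Assumptions 1 and 2, for any $q\ge2$ and any cluster sizes,*
$$\frac{K_q}{C\nu_q^2\kappa\,\ell^{\alpha}}\le A_q\le\sup_{h\in\mathcal H}\frac{R_q(\hat\mu,h)}{V(h)}\le C\kappa\,\ell^3K_q,$$
*where $C$ is an absolute constant. If $N_G^2\ge GN_1$, the lower bound also holds for $A_q^\circ$.*

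**Corollary 3.1.** *Fix $q$, $\kappa$ and $s>0$, and suppose that $N_g/N_G\asymp(G/g)^s$ uniformly in $g$. Then $A_q=G^{\theta+o(1)}$ as $G\to\infty$, where*
$$\theta=\begin{cases}0,&s\le\alpha,\\[2pt]\dfrac{s-\alpha}{s-\alpha+1},&\alpha\le s\le\alpha+1,\\[8pt]\dfrac{s-1}{s-1+\alpha},&s\ge\alpha+1.\end{cases}$$

For $q=2$ and $s>1$, the exponent is $1-1/s$. For $s\ge2$, it is positive for every finite $q$. Thus no fixed number of moments removes the polynomial loss.

### 3.2 A Few Large Clusters

DBD emphasize designs with a few large clusters among many small ones. For these designs we obtain the exact order of the price with known scale.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Suppose that $1\le m\le G/2$, that $N_1=\dots=N_m$, and that $N_g\le N_0$ for $g>m$. Then*
$$A_q^\circ\asymp1+\min\Big\{\frac{G}{m^{\alpha}},\ \log\bar N\Big\},$$
*with constants that depend only on $q$, $\kappa$ and $N_0$.*

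When $\bar N\to\infty$, the price is therefore bounded if and only if $m\gtrsim G^{q/(2q-2)}$. With one dominant cluster, as in Result 3.2 of DBD, it has order $1+\min\{G,\log\bar N\}$ for every $q$.

**Remark 4.** For $q>2$, the upper bound of Theorem 3.1 needs at least one logarithm. Let $N_2=\dots=N_G=N_0$ be fixed, and let $N_1=N_0\lfloor G^\alpha\rfloor$. Then $\psi_{11}(1)=1$, and $\psi_{ij}(G)\ge1$ for every other pair, so $K_q\le1$. However, Theorem 3.2 gives $A_q\gtrsim\log G$.

## 4 Numerical Illustration

The figures in this section are evaluations of the formulas above, with $\kappa=1$.

In Table 1, the first design is Example 1 with every small cluster set to the average size. There the cluster average is already close to the proposed estimator. In the second design, each standard estimator loses a factor above 8 under one form of dependence, while the proposed estimator loses about 3 under both. The lower bound $\Lambda/(2e)$ is uninformative in the first design and equals 1.11 in the second. It matters mainly for more unbalanced designs.

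**Table 1.** Inefficiency under (weak, strong) dependence

| Cluster sizes | POLS | Cluster average | $\hat\beta_W$ | $\Lambda$ |
|---|---|---|---|---|
| 1 of size 323, 49 of size 6 | (1, 13.93) | (2.02, 1) | (1.87, 1.07) | 2.94 |
| 10 of size 1000, 90 of size 10 | (1, 8.42) | (9.82, 1) | (2.84, 3.19) | 6.03 |

Table 2 considers the power-law sizes of Corollary 3.1. Its last two columns cannot be lowered by any estimator.

**Table 2.** Exponent of $G$ in the worst-case inefficiency

| $s$ | POLS | Cluster average | Best possible, $q=2$ | Best possible, $q=4$ |
|---|---|---|---|---|
| 3/2 | 1 | 1/2 | 1/3 | 0 |
| 2 | 1 | 1 | 1/2 | 1/3 |
| 5/2 | 1 | 3/2 | 3/5 | 1/2 |
| 3 | 1 | 2 | 2/3 | 4/7 |

## 5 Conclusion

We have determined how far the worst-case efficiency of the cluster average can be improved, for fixed regressors that are comparable across clusters. With second moments of unknown scale, the weights $N_g/(N_g+\bar N)$ are optimal up to a constant among all estimators. With higher moments, learning from the dispersion of the cluster estimates can gain a power of $G$, but a polynomial loss can remain.

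The lower bounds use skewed shocks, and they do not describe what is possible when the errors are known to be normal. Open questions include the exact logarithmic factors in Theorem 3.1, the price with known scale for arbitrary cluster sizes, and the price for designs that violate Assumption 2.

## 6 Appendix

The letter $C$ denotes an absolute constant that may change from line to line.

**Proof of Theorem 2.1**

Suppose that $\rho(T,h_j)=\infty$ for some $j$. Then weighted least squares for the other function has the required property, by (2). So assume that $M_j=e\rho(T,h_j)V(h_j)$ is finite for $j=0,1$. For $x\in\mathbb R^n$ with cluster blocks $x_g$, put $\|x\|_{(j)}^2=\sum_g\|x_g\|^2/h_j(N_g)$.

Fix $j$, $y\in\mathbb R^n$, $\beta$ and $\sigma>0$. Let $x=y-X\beta$ and $\gamma_g=\|x_g\|^2/(\sigma h_j(N_g))$. Set $\epsilon_g=0$ if $x_g=0$. Otherwise, independently across clusters, let
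$$\epsilon_g=\begin{cases}x_g&\text{with probability }1/(1+\gamma_g),\\-x_g/\gamma_g&\text{with probability }\gamma_g/(1+\gamma_g).\end{cases}\tag{5}$$
This vector has mean zero and covariance matrix $x_gx_g'/\gamma_g$, whose largest eigenvalue is $\sigma h_j(N_g)$. Moreover,
$$\mathbb P(Y=y)=\prod_g(1+\gamma_g)^{-1}\ge\exp(-\|x\|_{(j)}^2/\sigma).$$
Since $V(\sigma h_j)=\sigma V(h_j)$, it follows that
$$(T(y)-c'\beta)^2\le\rho(T,h_j)V(h_j)\,\sigma\exp(\|x\|_{(j)}^2/\sigma).$$
Take $\sigma=\|x\|_{(j)}^2$, or let $\sigma\to0$ if $x=0$. This gives
$$|T(y)-c'\beta|\le\sqrt{M_j}\,\|y-X\beta\|_{(j)}\qquad\text{for all }y,\beta.$$
Apply this bound with $j=0$ at the parameter $0$, and with $j=1$ at the parameter $\beta$. The triangle inequality yields $|c'\beta|\le\phi(X\beta)$, where
$$\phi(x)=\inf_y\Big\{\sqrt{M_0}\,\|y\|_{(0)}+\sqrt{M_1}\,\|x-y\|_{(1)}\Big\}$$
is a seminorm. By the Hahn–Banach theorem, the linear functional $X\beta\mapsto c'\beta$ extends to a functional $x\mapsto w'x$ on $\mathbb R^n$ with
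$$|w'x|\le\phi(x)\le\sqrt{M_j}\,\|x\|_{(j)},\qquad j=0,1.$$
Choosing $x_g=h_j(N_g)w_g$ gives $\sum_gh_j(N_g)\|w_g\|^2\le M_j$. Since $w'X=c'$, we conclude that $R_2(w'Y,\sigma h_j)\le\sigma M_j$. ∎

The remaining proofs use a scalar model. Let $\mathcal T$ be the set of positive vectors $t$ such that
$$1\le t_g/t_j\le N_g/N_j\qquad\text{for all }g<j.$$
Let $\mathcal T^\circ$ be the subset with $1\le t_g\le N_g$ for all $g$, and put $I(t)=\sum_gt_g$. In the scalar model we observe $Z_g=\mu+\xi_g$, where the $\xi_g$ are independent, have mean zero, and satisfy $\|\xi_g\|_q^2\le1/t_g$. Define
$$\mathcal L(T,t)=I(t)\sup\mathbb E(T-\mu)^2,$$
where the supremum is over $\mu$ and all such distributions.

**Lemma 6.1.** *Under Assumption 2, $A_q$ lies within a factor $\kappa$ of $\inf_T\sup_{t\in\mathcal T}\mathcal L(T,t)$. The same holds for $A_q^\circ$ and $\mathcal T^\circ$. After scaling $c$ so that $c'Q^{-1}c=1$, the upper bounds are obtained by applying the scalar estimator to $Z_g=c'\hat\beta_g$.*

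**Proof of Lemma 6.1**

The map $t_g=N_g/h(N_g)$ sends $\mathcal H$ onto $\mathcal T$ and $\mathcal H^\circ$ onto $\mathcal T^\circ$. For surjectivity, take $h(N)=\max_g\min(N,N_g)/t_g$, and replace it by $\max(1,h)$ in the second case.

Scaling $c$ does not change either price, so let $c'Q^{-1}c=1$. Then
$$\frac1{\kappa I(t)}\le V(h)\le\frac1{I(t)}.$$
The error of $c'\hat\beta_g$ is $a_g'\epsilon_g$, where $\|a_g\|^2=c'(X_g'X_g)^{-1}c\le1/N_g$. Hence the $c'\hat\beta_g$ follow the scalar model, which gives the upper bounds.

Conversely, given scalar data, set $Y_g=X_gbZ_g$ with $b=Q^{-1}c/\sqrt\kappa$. Since $\|X_gb\|^2\le N_g$, these data follow (1) with $\beta=b\mu$ and errors in $\mathcal F_q(h)$. Also $c'\beta=\mu/\sqrt\kappa$. Any regression estimator $T$ therefore gives a scalar estimator $\sqrt\kappa\,T$ with $\mathcal L\le\kappa I(t)R_q(T,h)\le\kappa R_q(T,h)/V(h)$. ∎

**Proof of Theorem 2.2 and Corollary 2.1**

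We work in the scalar model. Let $p_g=N_g/n$ and $u_g=1/G$. Both vectors belong to $\mathcal T$, and
$$\sum_g\frac{p_gu_g}{p_g+u_g}=\frac1\Lambda.$$

*Step 1: Upper bound.* For weights $w$ that sum to one, write $\mathcal L(w,t)=I(t)\sum_gw_g^2/t_g$ for the loss of $\sum_gw_gZ_g$. Lagrange's identity gives
$$\mathcal L(w,t)-1=\sum_{g<j}\Big(w_g^2\frac{t_j}{t_g}+w_j^2\frac{t_g}{t_j}-2w_gw_j\Big).$$
Each summand is a nonnegative convex function of $t_g/t_j\in[1,N_g/N_j]$. It is therefore at most the sum of its values at the two endpoints. These endpoints correspond to $t=u$ and $t=p$, so
$$\mathcal L(w,t)\le\mathcal L(w,p)+\mathcal L(w,u)-1\qquad\text{for all }t\in\mathcal T.\tag{6}$$
By the Cauchy–Schwarz inequality,
$$\mathcal L(w,p)+\mathcal L(w,u)=\sum_gw_g^2\,\frac{p_g+u_g}{p_gu_g}\ge\Lambda.\tag{7}$$
Equality holds for $w_g=\Lambda p_gu_g/(p_g+u_g)$, which are the weights in (3). This proves the upper bound.

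For $\kappa=1$, the cluster average has $w=u$ and POLS has $w=p$. Since $\mathcal L(u,u)=\mathcal L(p,p)=1$, inequality (6) shows that their worst-case losses are $\mathcal L(u,p)$ and $\mathcal L(p,u)$. Both are at least $\Lambda-1$ by (7). This proves the corollary.

*Step 2: Lower bound.* The scalar version of (5) shows that, for every $T$, $t$, $\mu$ and $y\in\mathbb R^G$,
$$\mathcal L(T,t)\ge I(t)\,(T(y)-\mu)^2\prod_g\{1+t_g(y_g-\mu)^2\}^{-1}.\tag{8}$$
Take $y_g=u_g/(p_g+u_g)$, and put
$$b_0=\sum_gp_gy_g^2,\qquad b_1=\sum_gu_g(1-y_g)^2.$$
Then $b_0+b_1=1/\Lambda$. Let $M=\sup_t\mathcal L(T,t)$. Applying (8) with $(t,\mu)=(p/b_0,0)$ and with $(t,\mu)=(u/b_1,1)$ gives
$$T(y)^2\le eMb_0,\qquad(1-T(y))^2\le eMb_1.$$
The two left sides sum to at least $1/2$. Hence $M\ge\Lambda/(2e)$.

*Step 3: Known scale.* If $N_G^2\ge\bar N$, the vectors $GN_Gp$ and $GN_Gu$ belong to $\mathcal T^\circ$. Let $\delta^2=\Lambda/(GN_G)$. Apply (8) at the point $\delta y$, with $\mu=0$ for the first vector and $\mu=\delta$ for the second. Both products are at least $1/e$, and one of the two errors is at least $\delta/2$. One of the two losses is therefore at least $GN_G\delta^2/(4e)=\Lambda/(4e)$. Lemma 6.1 completes the proof. ∎

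The next two lemmas concern independent mean-zero variables $x_1,\dots,x_m$ with finite variances. Write
$$\Sigma=\sum_gx_g,\qquad U=\Big(\sum_gx_g^2\Big)^{1/2},\qquad v=\sum_g\mathbb Ex_g^2.$$
The products $x_gx_j$, $g<j$, are orthogonal, so $\mathbb E(\Sigma^2-U^2)^2\le2v^2$. When $|\Sigma|\ge2U$, we have $\Sigma^2-U^2\ge3\Sigma^2/4$. Consequently,
$$\mathbb E[\Sigma^4;\,|\Sigma|\ge2U]\le4v^2.\tag{9}$$
We also use the inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$.

**Lemma 6.2.** *Let $\omega(\varepsilon)$ be the supremum of $\mathbb E[\Sigma^2;\,U\le\varepsilon|\Sigma|]$ over all $m$ and all such variables with $v\le1$. Then $\limsup_{\varepsilon\to0}\omega(\varepsilon)\le1/e$.*

**Proof of Lemma 6.2**

Fix $B>1$, and suppose that $b=\varepsilon B\le1/2$. The range $|\Sigma|<1/B$ contributes at most $B^{-2}$. By (9), the range $|\Sigma|>B$ contributes at most $4B^{-2}$. What remains is contained in the two events
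$$E_\pm=\{1/B\le\pm\Sigma\le B,\ U\le b\}.$$
On $E_\pm$, every $|x_g|$ is at most $1/2$, so
$$\prod_g(1\pm x_g)^2\ge e^{2|\Sigma|-2b^2}\ge e^{2-2b^2}\Sigma^2.$$
The product is nonnegative everywhere and has expectation $\prod_g(1+\mathbb Ex_g^2)\le e$. Each event thus contributes at most $e^{2b^2-1}$.

One of the two events is negligible. To see this, let $(\tilde x_g)$ be an independent copy of $(x_g)$. Given their absolute values, the differences $x_g-\tilde x_g$ have independent symmetric signs. By the conditional Chebyshev inequality,
$$\mathbb P(E_+)\mathbb P(E_-)\le\mathbb P\Big(\sum_g(x_g-\tilde x_g)\ge\frac2B,\ \sum_g(x_g-\tilde x_g)^2\le4b^2\Big)\le b^2B^2.$$
So one event has probability at most $bB$ and contributes at most $bB^3$. Altogether,
$$\omega(\varepsilon)\le e^{2b^2-1}+bB^3+5B^{-2}.$$
Let $\varepsilon\to0$ and then $B\to\infty$. ∎

**Lemma 6.3.** *Suppose that $\|x_g\|_q\le1$ for all $g$, where $q\ge2$.*

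*(i) If $0<\lambda\le m^{-1/q}/2$, then $\mathbb E\exp(\lambda|\Sigma|-\lambda^2U^2)\le4$.*

*(ii) If $L\ge2$, then $\mathbb E[\Sigma^2;\,|\Sigma|\ge LU]\le C(m^{2/q}+m^2e^{-L^2/16})$.*

**Proof of Lemma 6.3**

For every real $y$,
$$e^{y-y^2}\le1+y+2^{q-1}|y|^q.$$
For $y\ge-1/2$, this follows from the logarithmic inequality above. For $y<-1/2$, the left side is at most one and the right side is at least one. By independence,
$$\mathbb E\exp(\pm\lambda\Sigma-\lambda^2U^2)\le(1+2^{q-1}\lambda^q)^m\le e^{1/2}.$$
Adding the two signs proves (i).

For (ii), let $z>0$ and $\lambda=\min\{L^2/(8z),\,m^{-1/q}/2\}$. On the event $\{z<|\Sigma|\le2z,\ |\Sigma|\ge LU\}$,
$$\lambda|\Sigma|-\lambda^2U^2\ge\lambda z-4\lambda^2z^2/L^2\ge\lambda z/2.$$
By (i), this event contributes at most
$$16z^2\big\{e^{-L^2/16}+\exp(-zm^{-1/q}/4)\big\}.$$
Summing over $z=2^jm^{1/q}<m$, $j\ge0$, gives the stated order. The range $|\Sigma|\le m^{1/q}$ contributes at most $m^{2/q}$. By (9), the range $|\Sigma|>m$ contributes at most $4$. ∎

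**Proof of Theorem 2.3**

Here $\kappa=1$, so the reduction in Lemma 6.1 is exact.

(i) It follows from (3) that $\Lambda\to G+1$. Hence $\limsup A_2\le G$. For the converse, let $T$ have worst-case loss $M\le\Lambda$, and take $y=(0,1,\dots,1)$. Applying (8) with $(t,\mu)=(p/(1-p_1),0)$ gives
$$T(y)^2\le e\Lambda(1-p_1)\to0.$$
Now apply (8) with $\mu=1$ and all $t_g$ equal to a number that tends to infinity. This gives $M\ge G(1-T(y))^2$. Hence $\liminf A_2\ge G$.

(ii) In this design, $\Lambda=(1+r)^2/(2r)$. Take $c=1$, and consider a linear unbiased estimator with coefficient vector $a_g$ and total weight $w_g$ in cluster $g$. Since $\|a_g\|^2\ge w_g^2/N_g$, inequality (7) proves the claim about linear estimators. By Theorem 2.2, it remains to show that $\limsup A_2/r\le1/(4e)$.

Number the two size groups $j=1,2$. Let group $j$ contain $m_j\ge m$ clusters with common precision $t_{(j)}$, and put $v_j=1/(m_jt_{(j)})$. Then
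$$I(t)=1/v_1+1/v_2,\qquad1/r\le v_1/v_2\le r.$$
Let $W_j$ be the mean of the $Z_g$ in group $j$, let $\bar\xi_j=W_j-\mu$, and put
$$\hat v_j=m_j^{-2}\sum_{g\in\text{group }j}(Z_g-W_j)^2.$$
Both $\mathbb E\bar\xi_j^2$ and $\mathbb E\hat v_j$ are at most $v_j$.

Fix $\eta\in(0,1)$. If $\max_j\hat v_j\le\eta^2(W_1-W_2)^2$, let $T$ be the midpoint of $W_1$ and $W_2$. Otherwise let $T$ be a group mean with the smaller $\hat v_j$. For the analysis, number the groups so that $v_1\ge v_2$. There are four cases.

1. The second rule selects $W_2$. Then $|T-\mu|=|\bar\xi_2|$.
2. The second rule selects $W_1$. Then $\hat v_2>\eta^2(W_1-W_2)^2$, so $|T-\mu|\le|\bar\xi_2|+\sqrt{\hat v_2}/\eta$.
3. The midpoint is used and $|\bar\xi_2|\ge\eta|\bar\xi_1|$. Then $|T-\mu|\le|\bar\xi_2|/\eta$.
4. The midpoint is used and $|\bar\xi_2|<\eta|\bar\xi_1|$. Then $|T-\mu|\le(1+\eta)|\bar\xi_1|/2$ and $\hat v_1\le4\eta^2\bar\xi_1^2$.

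In the first three cases, $(T-\mu)^2\le2(\bar\xi_2^2+\hat v_2)/\eta^2$. For the fourth, put $x_g=\xi_g/(m_1\sqrt{v_1})$ for $g$ in group 1. These variables have total variance at most one, and in that case
$$\Sigma=\frac{\bar\xi_1}{\sqrt{v_1}},\qquad U^2=\frac{\hat v_1+\bar\xi_1^2/m_1}{v_1}\le\Big(4\eta^2+\frac1m\Big)\Sigma^2.$$
Since $I(t)v_2\le2$ and $I(t)v_1\le1+r$,
$$\mathcal L(T,t)\le\frac8{\eta^2}+(1+r)\frac{(1+\eta)^2}{4}\,\omega\Big(\sqrt{4\eta^2+1/m}\Big).$$
Divide by $r$, let $\min(m,r)\to\infty$, and then let $\eta\to0$. Lemma 6.2 gives the result. ∎

In the following lower bounds, we use the fact that a Bernoulli variable $B$ with mean $\pi$ satisfies
$$\|1-B/\pi\|_q\le1+\pi^{1/q-1}\le2\pi^{-\alpha/2}.\tag{10}$$

**Proof of Theorem 3.1**

*Step 1: Lower bound.* Choose $i,j$ attaining the maximum in (4). Put $K=K_q/\ell^\alpha$, $t=K\tau_i$ and $t'=K\tau_j$. Both vectors belong to $\mathcal T$. Since $\tau_i(g)=1/i$ for $g\le i$, both $I(t)$ and $I(t')$ are at least $K$.

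Write $a_g=t_g\wedge t_g'$ and $b_g=t_g\vee t_g'$. By (4), $\min\{gb_g,g^\alpha a_g\}\le\ell^{-\alpha}$ for every $g$. We can therefore divide the clusters into two types:
$$\text{type I: }\ b_g\le(g\ell)^{-1},\qquad\qquad\text{type II: }\ a_g\le(g\ell)^{-\alpha}.$$
Let $\delta=1/(8\nu_q)$. We construct one product distribution with mean $0$ and precisions $t$, and another with mean $\delta$ and precisions $t'$.

For type I, the error is $N(0,1/(\nu_q^2b_g))$ under both distributions.

For type II, the error is zero under the distribution with the larger precision, with ties broken arbitrarily. Under the other distribution it is $\pm\delta(1-B_g/\pi_g)$, where $B_g$ is Bernoulli with mean $\pi_g=1/(4g\ell)$. We choose the sign so that, when $B_g=0$, the value of $Z_g$ is the same under both distributions. By (10), the $L^q$ norm of this error is at most
$$2\delta(4g\ell)^{\alpha/2}\le8\delta a_g^{-1/2}\le a_g^{-1/2}.$$
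Both distributions thus satisfy their moment bounds.

Since $\sum_g1/g\le\ell$, the type I coordinates are at Mahalanobis distance at most $\nu_q\delta=1/8$. Their total variation distance is therefore at most $1/16$. The type II coordinates add at most $\sum_g\pi_g\le1/4$. The total distance is below $1/2$. Hence every estimator errs by at least $\delta/2$, with probability at least $1/4$, under one of the two distributions. One of its losses is at least $K\delta^2/16$, as required.

If $N_G^2\ge GN_1$, then $N_G\tau_i$ and $N_G\tau_j$ belong to $\mathcal T^\circ$. Multiplying all observations by $\sqrt{K/N_G}$ gives the same bound for these vectors.

*Step 2: A moment bound.* Fix $t\in\mathcal T$, and let $\mu$ be the true mean. We show that, for every $m$,
$$t_m\,\mathbb E\{mr_m^2+m^\alpha d_m(\mu)^2\}\le C\ell.\tag{11}$$
For $g\le m$, the variables $x_g=\sqrt{t_m}\,\xi_g$ satisfy $\|x_g\|_q\le1$. In particular, $t_m\mathbb ES_m^2\le1$, which bounds the first term by $64\ell$.

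If $m<64\ell$, then $t_mm^\alpha\mathbb Ed_m(\mu)^2\le m^{\alpha-1}\le64\ell$. Suppose now that $m\ge64\ell$, and put $L^2=32\ell$. We have $U^2=mt_mS_m^2+\Sigma^2/m$. So $|\Sigma|<LU$ implies $\Sigma^2\le2L^2mt_mS_m^2$, which means that $d_m(\mu)=0$. By Lemma 6.3(ii) and $m^2e^{-2\ell}\le1$,
$$t_mm^\alpha\mathbb Ed_m(\mu)^2\le m^{-2/q}\,\mathbb E[\Sigma^2;\,|\Sigma|\ge LU]\le C.$$
This proves (11).

*Step 3: Upper bound.* Choose $i$ to maximize $it_i$. Then $I(t)\le\ell\,it_i$, and for every $m$,
$$t_m\ge t_i\min\{1,N_m/N_i\}=it_i\,\tau_i(m)\ge I(t)\tau_i(m)/\ell.$$
Let $D=D_i(\mu)$. By (11) and $|\mathcal M|\le2\ell$,
$$\mathbb ED\le C\ell^3/I(t).$$
By the definition of $\hat\mu$, there is a random index $j$ with $D_j(\hat\mu)\le D$. For every $m\in\mathcal M$, it follows that
$$r_m^2\le\frac{D}{m[\tau_i(m)\vee\tau_j(m)]},\qquad d_m(\mu)^2\vee d_m(\hat\mu)^2\le\frac{D}{m^\alpha[\tau_i(m)\wedge\tau_j(m)]}.$$
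Therefore
$$|\hat\mu-\mu|\le2r_m+d_m(\mu)+d_m(\hat\mu)\le4\sqrt{D/\psi_{ij}(m)}.$$
By (4), some $m\le G$ has $\psi_{ij}(m)\ge1/K_q$. The functions $\tau_i$ and $\tau_j$ are nonincreasing, so rounding $m$ down to a power of two reduces $\psi_{ij}(m)$ by a factor of at most $4$. Hence $(\hat\mu-\mu)^2\le64K_qD$, and $\mathcal L(\hat\mu,t)\le C\ell^3K_q$.

The estimator is equivariant under positive scaling of the $Z_g$, so Lemma 6.1 applies without normalizing $c$. ∎

**Proof of Corollary 3.1**

If $s\le1$, then $\Lambda-1\le\bar N/N_G\lesssim\ell$. The claim follows from $\nu_q^{-2}\le A_q\le A_2$ and Theorem 2.2.

Let $s>1$, and put
$$b=(s-\alpha)_+,\qquad\theta_1=\frac b{1+b},\qquad\theta_2=\frac{s-1}{s-1+\alpha}.$$
Then $\theta=\min(\theta_1,\theta_2)$. By Theorem 3.1, it suffices to show that $K_q\asymp G^\theta$. Since $m^\alpha\ge m$,
$$\psi_{ij}(m)=\max\Big\{\min\{m\tau_j(m),m^\alpha\tau_i(m)\},\ \min\{m\tau_i(m),m^\alpha\tau_j(m)\}\Big\}.\tag{12}$$
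By symmetry, assume $i\le j$. For $i\le m\le j$, we have $\tau_j(m)=1/j$ and $\tau_i(m)\asymp i^{s-1}m^{-s}$.

The choice $m=\max\{i,\lceil j^{1/(1+b)}\rceil\}$ gives
$$m\tau_j(m)\ge j^{-\theta_1},\qquad m^\alpha\tau_i(m)\gtrsim(i/m)^b\gtrsim j^{-\theta_1}.$$
The choice $m=\max\{i,\lceil j^{1/(s-1+\alpha)}\rceil\}$ gives
$$m\tau_i(m)\asymp(i/m)^{s-1}\gtrsim j^{-\theta_2},\qquad m^\alpha\tau_j(m)\ge j^{-\theta_2}.$$
Both choices lie in $[i,j]$, so $K_q\lesssim G^\theta$.

Conversely, take $(i,j)=(1,G)$. Up to constants, the two minima in (12) are bounded for every $m$ by
$$\min\{m/G,m^{\alpha-s}\}\le G^{-\theta_1},\qquad\min\{m^{1-s},m^\alpha/G\}\le G^{-\theta_2}.$$
Hence $K_q\gtrsim G^\theta$. ∎

**Proof of Theorem 3.2**

For $t\in\mathcal T^\circ$, we have $t_1=\dots=t_m$, every $t_g$ is at least one, and
$$I(t)\le\min\{mt_1+N_0G,\ n\}.$$

*Step 1: An estimator with loss $O(1+G/m^\alpha)$.* Use $\bar Z_m$ if $S_m^2\le m/G$. Otherwise use the mean of the remaining $G-m$ observations. That mean is independent of $S_m$ and has variance at most $2/G$.

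Suppose that $mt_1\ge G$. By Markov's inequality, the risk is at most
$$\frac1{mt_1}+\frac2G\cdot\frac{G}{mt_1}=\frac3{mt_1},$$
so the loss is at most $3(1+N_0)$.

Suppose instead that $mt_1<G$, so that $I(t)\le(1+N_0)G$. Put $x_g=\xi_g$ for $g\le m$, and let $b^2=m^2/G+m^{2/q}$. We claim that
$$\mathbb E[\Sigma^2;\,S_m^2\le m/G]\le Cb^2.\tag{13}$$
This is immediate for $m<8$. For $m\ge8$, note that $U^2\le b^2+\Sigma^2/m$ on the event in (13). So either $U^2\le2b^2$ or $U^2\le2\Sigma^2/m$. Lemma 6.3(i) with $\lambda=1/(2b)$ bounds the contribution of the first event by $Cb^2$. Lemma 6.3(ii) with $L^2=m/2$ does the same for the second.

By (13), the risk is at most $2/G+Cb^2/m^2\le C(1/G+m^{-\alpha})$. This gives the stated loss.

*Step 2: An estimator with loss $O(1+\log\bar N)$.* Let $J=1+\lfloor\log\bar N\rfloor$. If $J>G/6$, Step 1 already gives loss $O(J)$. Otherwise divide the last $G-m$ observations into $2J+1$ groups, each of size at least $G/(12J)$. Each group mean has variance at most $v_0=12J/G$. By Chebyshev's inequality and a union bound, their median $\tilde\mu$ satisfies
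$$\mathbb P(|\tilde\mu-\mu|>z)\le\binom{2J+1}{J+1}\Big(\frac{v_0}{z^2}\Big)^{J+1}\le\Big(\frac{4v_0}{z^2}\Big)^{J+1}.$$
With $r^2=4ev_0$, integration gives
$$\mathbb E[(\tilde\mu-\mu)^2;\,|\tilde\mu-\mu|>r]\le r^2e^{-J-1}(1+1/J)\le r^2/\bar N.$$
Let $T$ be the projection of $\bar Z_m$ on $[\tilde\mu-r,\tilde\mu+r]$. If this interval contains $\mu$, then $|T-\mu|\le\min\{|\bar Z_m-\mu|,2r\}$. Otherwise $|T-\mu|\le2|\tilde\mu-\mu|$. Hence
$$\mathcal L(T,t)\le(mt_1+N_0G)\min\Big\{\frac1{mt_1},4r^2\Big\}+\frac{4nr^2}{\bar N}\le1+4(N_0+1)Gr^2=O(J).$$

*Step 3: Lower bound.* Put
$$\delta^2=\min\Big\{\frac1{64m^\alpha},\ \frac{\log\bar N}{4\nu_q^2N_0G}\Big\}.$$
Let $\zeta_g\sim N(0,1/(4\nu_q^2N_g))$, let $B_g$ be Bernoulli with mean $1/(2m)$, and let all these variables be independent.

Under $P_0$, let $Z_g=\zeta_g$. This distribution has mean $0$ and satisfies the moment bounds for $t_g=N_g$, for which $I(t)=n$.

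Under $P_1$, let $Z_g=\zeta_g+2m\delta B_g$ for $g\le m$, and $Z_g=\zeta_g+\delta$ for $g>m$. The mean is $\delta$. By (10), every error has $L^q$ norm at most $1/2+2\delta(2m)^{\alpha/2}\le1$. So $P_1$ satisfies the moment bounds for $t_g=1$, for which $I(t)=G$.

Let $P_2$ be the conditional distribution of the data under $P_1$ given $B_1=\dots=B_m=0$. Then $P_1\ge P_2/2$, and
$$\mathbb E_0\Big(\frac{dP_2}{dP_0}\Big)^2=\exp\Big(4\nu_q^2\delta^2\sum_{g>m}N_g\Big)\le\bar N.$$
For an estimator $T$, let $E=\{T>\delta/2\}$. If $P_2(E)\le1/2$, then $P_1(E^c)\ge1/4$, and the loss under $P_1$ is at least $G\delta^2/16$. Otherwise the Cauchy–Schwarz inequality gives $P_0(E)\ge1/(4\bar N)$, and the loss under $P_0$ is at least $n\delta^2/(16\bar N)=G\delta^2/16$.

Together with Lemma 6.1 and the bound $A_q^\circ\ge\nu_q^{-2}$ from (2), this proves the theorem. ∎
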